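# A Min-Cut Theorem for Inverting Convolutional Generators from Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Which pixels of a generated image determine its latent code? We study this question for ReLU convolutional generators with independent Gaussian filters, no biases, a dense first layer and a linear last layer. Depth, strides and kernel overlap are arbitrary, and the output may have a single channel. The deciding quantity is the *cut* of the mask: the least number of neurons whose removal disconnects the latent code from the observed pixels. Let $k$ be the latent dimension. If the cut is below $k$, then inversion is impossible for every choice of weights. Conversely, let $\Lambda$ be a fixed polynomial in the depth, the kernel size and the logarithm of the network size. If the cut of a given mask is at least $k\Lambda$ and each hidden layer has at least $\Lambda$ channels, then with high probability a simple iteration recovers every latent code, at a linear rate and stably under noise. Hidden layers may thus have far fewer than $k$ channels. For channel-halving DCGAN architectures that meet these conditions and end in polylogarithmically many channels, about $k$ scattered pixels suffice, whereas a square window needs about $k^2$.

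## 1 Introduction

A convolutional generator turns a short latent code into an image. Inpainting with such a model amounts to recovering the code from the pixels that remain visible. In this work, we ask for which architectures and which masks this can be done.

Ma, Ayaz and Karaman [15] began the theory of this problem. They studied two expanding layers with Gaussian filters and stride equal to the kernel size. In experiments on deeper networks they found that dispersed masks need fewer pixels than contiguous ones. They left open how the required number of pixels depends on the architecture and the sampling pattern.

There is an evident obstruction. If fewer than $k$ neurons separate a $k$-dimensional code from the mask, then information is lost. We show that, for Gaussian filters and up to polynomial factors in depth, kernel size and logarithmic network size, this is the only obstruction, provided the hidden layers are not extremely thin.

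The difficulty is weight sharing. Practical generators reduce the number of channels as the resolution grows, and they end in one or three channels [17]. A late layer may have many neurons but far fewer than $k$ random parameters. Its failure probability is then much too large for a union bound over latent codes. Our proof uses the diversity of spatial positions to make up for the lack of independent filters.

### 1.1 Related Work

Bora et al. [3] introduced compressed sensing with generative priors. Hand and Voroninski [10] analyzed the least-squares landscape for expanding, fully connected Gaussian networks, and Daskalakis et al. [9] reduced the expansion required. Joshi et al. [13] and Cocola [6] allowed contracting layers. In [6], each layer needs width $k\cdot\mathrm{poly}(d)$ up to logarithms, where $d$ is the depth. These results use independent weights at every neuron. Scott et al. [18] treat arbitrary weights, but they use dense Gaussian measurements and assume that a near-minimizer is supplied.

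For convolutional networks, the closest work is [15]. Daniels et al. [7] prove state evolution for message passing with unstrided random convolutions, in the limit of infinitely many channels. We know of no earlier recovery guarantee for general masks, or for deep generators with fewer channels than latent coordinates.

Minimum cuts govern capacity in network coding [1], entanglement in random tensor networks [11], and the expressivity of convolutional arithmetic circuits [14]. These results suggest the form of ours, but we do not use them.

We borrow several tools: the infinite-channel covariance recursion [8, 16], a Gaussian identity and an angle estimate from [10], shifted grids [12], Gaussian conditioning [2], and a Hölder inequality for weakly correlated Gaussian vectors [4]. Our iteration uses a fixed back-projection, as in [13], and limits large residuals, in the spirit of [5].

### 1.2 Contribution

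We make three contributions.

- For the Gaussian model of Section 2 with at least $\Lambda$ channels per hidden layer, we prove that a cut of size $k\Lambda$ gives efficient and stable recovery of all latent codes at once (Theorem 1). A cut smaller than $k$ rules out recovery (Theorem 2).
- We prove a uniform concentration bound that survives weight sharing in narrow layers (Proposition Sup.7).
- For DCGAN architectures we compute the cut of every mask within a factor of nine (Proposition 3). This yields a quadratic gap between scattered and contiguous masks (Corollary 4).

## 2 Problem Statement

Let $G$ be a generator with latent space $\mathbb R^k$. A *pixel* is an output neuron, and a *mask* $\Omega$ is a set of pixels. Write $G_\Omega$ for the restriction of $G$ to $\Omega$.

**Let:** $z^\diamond\in\mathbb R^k$ be arbitrary. It may depend on the weights.

**Given:** $G$, $\Omega$ and the values $G_\Omega(z^\diamond)$, possibly corrupted.

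**Find:** $z^\diamond$, and hence the whole image $G(z^\diamond)$.

### 2.1 Notation and Assumptions

Fix the spatial dimension $\nu$, and let $k\ge3$ and $d\ge2$. Layer $i\in\{1,\dots,d\}$ has a finite set of *sites* $S_i\subset\mathbb Z^\nu$, with $C_i$ neurons (channels) at each site. For $i\ge2$ it has an integer stride $s_i\ge1$ and a kernel support $\mathcal T_i$ contained in a cube of $\ell^\nu$ lattice points. A site $q\in S_{i-1}$ is a *parent* of $p\in S_i$ if $p-s_iq\in\mathcal T_i$. We assume that every site beyond the first layer has a parent. This covers overlapping kernels, zero padding and cropping.

With $\sigma(x)=\sqrt2\max(x,0)$, the network is

$$
g_1(p)=W_{1,p}\,z,\qquad
g_i(p)=\frac1{\sqrt{C_{i-1}}}\sum_{q\text{ parent of }p}\omega_{pq}\,W_{i,\,p-s_iq}\,\sigma(g_{i-1}(q)),\qquad G(z)=g_d. \tag{1}
$$

The matrices $W_{1,p}\in\mathbb R^{C_1\times k}$ and $W_{i,t}\in\mathbb R^{C_i\times C_{i-1}}$ have independent $\mathcal N(0,1)$ entries. The numbers $\omega_{pq}>0$ are deterministic, with $\sum_q\omega_{pq}^2=1$.

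The factors $\omega_{pq}$ are only a normalization. By homogeneity, the usual network without them takes the form (1) after each site is divided by a known positive constant. A known strictly increasing output function, such as tanh, can be undone in the noiseless problem.

Join every neuron at a parent of $p$ to every neuron at $p$ by a directed edge. Define

$$
\operatorname{cut}(\Omega)=\min\{|V|:\ V\text{ is a set of neurons meeting every path from layer 1 to }\Omega\}.
$$

The set $V$ may contain pixels, so $\operatorname{cut}(\Omega)\le|\Omega|$.

Let $N$ be the total number of neurons and latent coordinates. Write $[x]_\tau$ for entrywise clipping to $[-\tau,\tau]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

## 3 Main Results

The algorithm uses a subset $\Omega'\subset\Omega$ of $m$ pixels and a fixed matrix $J\in\mathbb R^{m\times k}$. To form $J$, draw a standard Gaussian vector $g^0$ independent of the weights, and pass it through the network in place of $g_1$. Freeze every ReLU at the slope it has in this pass. The network is now linear in $z$, and $J$ consists of its rows in $\Omega'$.

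Define

$$
\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \kappa_1(t)=t,\qquad \kappa_{i+1}=\kappa\circ\kappa_i,\qquad \alpha=\kappa_d'(0).
$$

Given observations $y\in\mathbb R^m$, a noise level $\zeta_0$, a radius $\rho_0$ and the integer $P$ below, start from $z_0=0$ and iterate

$$
z_{t+1}=z_t+\frac1{\alpha m}J^\top\big[y-G_{\Omega'}(z_t)\big]_{P^7\rho_t},\qquad \rho_{t+1}=\frac{\rho_t}2+10d^3\zeta_0. \tag{2}
$$

**Theorem 1** (A large cut suffices). *There is a constant $P_0(\nu)$ with the following property. Let $P\ge\max(P_0,d,\ell,\log N)$ be an integer and put $\Lambda=P^{3000\nu}$. Let $G$ be as in Section 2.1, and let $\Omega$ be a fixed mask. Assume*

$$
C_i\ge\Lambda\quad(1\le i<d),\qquad \operatorname{cut}(\Omega)\ge k\Lambda .
$$

*Then a subset $\Omega'\subset\Omega$, of size $m$, can be computed in polynomial time from the architecture and the mask, such that with probability at least $1-e^{-P}$ the following hold.*

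1. *For all $z,z'\in\mathbb R^k$,*
$$\|z-z'\|\le 20d^3m^{-1/2}\,\|G_{\Omega'}(z)-G_{\Omega'}(z')\|.$$
2. *Let $z^\diamond\in\mathbb R^k$ be arbitrary and let $y=G_{\Omega'}(z^\diamond)+\zeta+o$, where $\|\zeta\|\le\zeta_0\sqrt m$ and $o$ has at most $P^{-22}m$ nonzero entries. If $\rho_0\ge\|z^\diamond\|$, then for all $t$,*
$$\|z_t-z^\diamond\|\le2^{-t}\rho_0+20d^3\zeta_0 .$$

The theorem requires no expansion between layers and places no condition on $C_d$. Each step of (2) costs one forward pass and one multiplication by $J^\top$. Without noise or outliers, part 1 shows that $\rho_0=20d^3\|y\|/\sqrt m$ is a valid radius.

When $d$ and $\ell$ are polylogarithmic in $N$, so is $\Lambda$. We have not optimized its exponent, and the result is asymptotic rather than a numerical bound for existing networks.

Some hypothesis on the channels is needed. With one channel, stride one and kernels of size one, a single negative weight in layers $2,\dots,d-1$ makes $G$ vanish, however large the cut is.

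**Proof Outline.** The full proof is in the supplementary material. Menger's theorem and shifted grids arrange part of the mask into a tree of pixel groups. Groups at the same level use disjoint sets of sites, and each group has far fewer pixels than its layer has channels.

For each group, we bound an exponential moment of the number of pixels that behave atypically. The induction runs from the output toward the input. Sibling groups share all their later filters. However, once we condition on those filters and on a few reference inputs, the siblings receive almost independent Gaussian data. Their exponential moments therefore multiply, with a loss of only $1+1/d$ in the exponent.

At the first layer the total exponent is large enough for a union bound over latent codes. Clipping limits the influence of the few atypical pixels, and (2) becomes a contraction. □

**Theorem 2** (A small cut prevents inversion). *If $\operatorname{cut}(\Omega)<k$, then for every choice of weights there is a unit vector $z$ with $G_\Omega(z)=G_\Omega(-z)$.*

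*Proof.* Take a separating set of at most $k-1$ neurons. Their values are a continuous function of $z$. By the Borsuk–Ulam theorem, they agree at some antipodal pair of unit vectors. Every path traced backward from $\Omega$ meets the separating set, so these values determine $G_\Omega$. □

## 4 Sampling Patterns in DCGAN

We now specialize to the standard DCGAN geometry. Take $\nu=2$, stride $2$, $\mathcal T_i=\{-1,0,1,2\}^2$, $S_i=\{0,\dots,2^{i+1}-1\}^2$ and $C_d=1$. Give a dyadic square of side $2^j$ in the image the cost $C_{d-j}$, for $0\le j<d$. Let $\mathcal H(\Omega)$ be the least total cost of a cover of $\Omega$ by such squares.

**Proposition 3.** *For every mask and all hidden channel counts, $\mathcal H(\Omega)\le\operatorname{cut}(\Omega)\le9\mathcal H(\Omega)$.*

*Proof.* The site $\lfloor p/2\rfloor$ is a parent of $p$. Follow these parents backward from a pixel of $\Omega$. A separating set must contain all the neurons of some site on this chain. The dyadic squares below these sites cover $\Omega$, which proves the lower bound.

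For $j\ge1$ and in each coordinate, the parents of $[2^jq-1,\,2^j(q+1)]$ lie in $[2^{j-1}q-1,\,2^{j-1}(q+1)]$. Hence a dyadic square of side $2^j$ has at most nine ancestor sites in layer $d-j$. Removing these sites for each square of a cover proves the upper bound. □

**Corollary 4** (Scattered versus contiguous pixels). *Suppose the channels halve, so that $C_i=C\,2^{d-1-i}$ for $i<d$. Assume $C\ge\Lambda$ and $C_1\ge k\Lambda$.*

1. *Let $\Omega$ be a $w\times w$ grid spread evenly over the image, where $w\ge4$ is a power of two. Then Theorem 1 applies if $w^2\ge k\Lambda$.*
2. *Let $\Omega$ be a contiguous $w\times w$ window. Then Theorem 1 applies if $\min(w^2,Cw/2)\ge k\Lambda$. Inversion is impossible if $\min(w^2,72Cw)<k$.*

*Proof.* A square of side $2^j\ge2$ costs $C2^{j-1}$, and a single pixel costs $1$.

Such a square contains at most $\max(1,w^24^{j-d-1})$ points of the grid. The cost per grid point is therefore at least $\min(1,16C_1/w^2)$, so $\mathcal H\ge\min(w^2,16C_1)$.

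It contains at most $w2^j$ points of the window, so $\mathcal H\ge\min(w^2,Cw/2)$. Conversely, a window with $w\ge2$ is covered by four dyadic squares of side below $2w$, or, when $w>2^{d-1}$, by the sixteen largest squares. Thus $\mathcal H\le8Cw$. Now apply Proposition 3 and Theorems 1 and 2. □

If $C$ is polylogarithmic in $N$, then up to polylogarithmic factors the threshold is $k$ pixels for a grid and $k^2$ pixels for a window. The number of latent dimensions that a large window determines scales with its perimeter, not its area. This is consistent with the preference for dispersed masks observed in [15].

## 5 Conclusion

For Gaussian generators with at least $\Lambda$ channels in each hidden layer, one maximum-flow computation determines, within the factor $\Lambda$, how many latent dimensions a mask can reveal. The positive result is constructive, stable and uniform over latent codes.

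Our setting differs from that of [15] in three ways. The latent code enters through a dense layer, the last layer has no ReLU, and the algorithm is (2) rather than gradient descent on least squares. We make no claim about the least-squares landscape or about trained weights. It remains open whether $\Lambda$ can be replaced by a constant in the cut condition.

---

# Supplementary Material

## Sup.1 Notation

We assume the hypotheses of Theorem 1, with $P$ sufficiently large. Constants in $O(\cdot)$, the constant $c_0>0$ and the exponent in $\mathrm{poly}(P)$ depend only on $\nu$. We use Bernstein's inequality, the Hanson–Wright inequality, Gaussian concentration and volumetric net bounds in their standard forms [19].

| Symbol | Value | Role |
|---|---|---|
| $\epsilon$ | $P^{-5}$ | accuracy |
| $\tau_0$ | $P^6$ | clipping level in the analysis |
| $\lambda$ | $P^{-11}$ | exponential moment parameter |
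| $n$ | $24d^4$ | number of reference inputs |
| $B$ | $P^{5\nu}$ | bound on the sites of a large group |
| $L$ | $B^2P^6$ | logarithmic loss per group |
| $M$ | $LP^{36}$ | size at which groups stop splitting |
| $\delta$ | $(BMP^{12})^{-4}$ | covariance error per layer |
| $\Delta$ | $\delta^{-5}$ | thinning factor |
| $D,\ \eta$ | $\lceil e^{P^3}\rceil,\ e^{-BMP^4}$ | discretization scales |

Note that $4\Delta^2\le\Lambda$ and $C_i\le e^P$. For a set $A$ of pixels, $S_i(A)$ is the set of its ancestor sites in layer $i$, and $S_d(A)$ is the set of its own sites. We write $W_{>i}$ for the weights of the layers after $i$.

**Reference inputs.** Extend the latent space by orthonormal vectors $e_1,\dots,e_n\perp\mathbb R^k$. Give $W_1$ the corresponding $n$ extra Gaussian columns. The first of these columns is $g^0$.

**Probes.** A *probe* is a tuple $(z,v,u,h)$, where $z,v,u\in\mathbb R^k$ are unit vectors, $v\perp z$ and $h\in[0,1]$. We require that $u=z$, or $u=v$, or $u\perp z,v$. The *type* of a probe consists of $h$ and the alternative that holds.

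A probe assigns to every neuron the $n+3$ *columns*

$$
a=g(z),\qquad b=\frac{g(z+hv)-g(z)}h,\qquad c=\partial_ug(e_1),\qquad r_l=g(e_l)\quad(1\le l\le n).
$$

Precisely, the columns start as $W_1(z,v,u,e_1,\dots,e_n)$ and are propagated by (1), with $\sigma$ replaced by

$$
\phi(a,b,c,r)=\Big(\sigma(a),\ \ b\int_0^1\sigma'(a+thb)\,dt,\ \ c\,\sigma'(r_1),\ \ \sigma(r)\Big),\qquad\sigma'=\sqrt2\,\mathbf 1_{(0,\infty)}.
$$

This also defines $b$ when $h=0$. On $\Omega'$ we have $c=Ju$.

**Covariance maps.** For a covariance $\Sigma$ indexed by sites and columns, let $\Psi(\Sigma)=\mathbb E\,\phi(Y)\phi(Y)^\top$, where $Y\sim\mathcal N(0,\Sigma)$. For the layer under consideration, with stride $s$, define

$$
(\mathcal L\Sigma)(p,p')=\sum_{p-sq=p'-sq'}\omega_{pq}\,\omega_{p'q'}\,\Sigma(q,q').
$$

The coefficients sum to at most one, by Cauchy–Schwarz. If $p=p'$, they sum to one and involve only $q=q'$. If $p\ne p'$, they involve only $q\ne q'$.

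Given one layer, the channels of the next are i.i.d. centered Gaussian. Their covariance is $\mathcal L$ applied to the empirical second moment of the activations. The *ideal covariances* of a type are

$$
K_1=I\otimes\operatorname{Gram}(z,v,u,e_1,\dots,e_n),\qquad K_{i+1}=\mathcal L\Psi(K_i).
$$

We use the following published inequality.

**Lemma Sup.1** ([4, Theorem 1(i)]). *Let $(X_1,\dots,X_j)$ be jointly Gaussian vectors with covariance $T\preceq\varrho\operatorname{diag}(T_{11},\dots,T_{jj})$, where $\varrho\ge1$. For nonnegative measurable functions $F_l$,*

$$
\mathbb E\prod_lF_l(X_l)^{1/\varrho}\le\prod_l\big(\mathbb EF_l(X_l)\big)^{1/\varrho}.
$$

The statement in [4] is for centered vectors. Means can be absorbed into the functions.

## Sup.2 Proof of Theorem 1

### Sup.2.1 A Tree of Pixel Groups

**Lemma Sup.2.** *One can compute in polynomial time a set $\Omega'\subset\Omega$ of size $m\ge k\Delta$ and successively finer partitions $\mathcal P_1,\dots,\mathcal P_{d-1}$ of $\Omega'$ with the following properties.*

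- *(a) The sets $S_i(A)$, for $A\in\mathcal P_i$, are disjoint, and $|\mathcal P_i|\le2dm/M$.*
- *(b) For $A\in\mathcal P_i$, each of $S_i(A)$ and $S_{i+1}(A)$ has at most $BM$ sites, and at most $B$ sites if $|A|>M$. If $|A|\le M$, then later partitions do not split $A$.*
- *(c) For $A\in\mathcal P_i$ and $j\in\{i,i+1\}$ with $j<d$, we have $|A|\le2B\delta^5C_j$.*

*Proof.* By Menger's theorem, a maximum flow gives $\operatorname{cut}(\Omega)$ vertex-disjoint paths from layer 1 to $\Omega$. Keep only their endpoints.

The ancestors of one pixel in any layer lie in a cube of side $d\ell$. Tile layer $i<d$ by cells of side $w_0=2\nu d^2\ell$. A random translate of the tiling splits a given ancestor set with probability at most $1/(2d)$. Choose the best translate in each layer, and discard the pixels whose ancestor set is split in some layer. At least half of the pixels remain.

Put two pixels in the same *$i$-class* if their ancestors lie in the same cell in each of the layers $1,\dots,i$. Pixels that share an ancestor in layer $i$ share one in all earlier layers. Hence distinct $i$-classes have disjoint sets $S_i(\cdot)$. For an $i$-class $A$ and $j\in\{i,i+1\}$, we have $|S_j(A)|\le(w_0\ell)^\nu\le B$. Disjointness of the paths then gives $|A|\le BC_j$.

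Order the pixels so that all classes are intervals, and keep every $\Delta$-th pixel. This defines $\Omega'$, with $m\ge k\Delta$. An $i$-class now has at most $BC_j/\Delta+1\le2B\delta^5C_j$ pixels, for $j$ as in (c).

Start from $\mathcal P_0=\{\Omega'\}$. To form $\mathcal P_i$, split each member of $\mathcal P_{i-1}$ into $i$-classes. Then merge pairs of its pieces for as long as some union has at most $M$ pixels. Members larger than $M$ are single classes. Smaller members satisfy (b) and (c) because each pixel has at most $B$ ancestor sites per layer and $C_j\ge\Delta M$.

Each split leaves at most one piece of size at most $M/2$. Only members larger than $M$ are split, so there are at most $1+(d-2)m/M$ splits. There are also at most $2m/M$ members larger than $M/2$. This proves (a). □

We call the members of $\mathcal P_i$ *groups of level $i$*. They form a forest with at most $2d^2m/M$ nodes. Its leaves are the groups of level $d-1$.

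### Sup.2.2 The Ideal Covariances and Their Stability

**Lemma Sup.3.** *We have $\alpha\ge d^{-3}$. For every type,*

$$
K_i=\Gamma_i\otimes\gamma\gamma^\top+I\otimes\big(H_i\oplus(1-\kappa_i(0))I_n\big),\qquad \gamma=(1,\gamma_b,0,1,\dots,1). \tag{Sup.1}
$$

*Here $\Gamma_i\succeq0$, $H_i$ is a $3\times3$ matrix, and $\gamma_b=(\sqrt{1+h^2}-1)/h\in[0,1]$, with $\gamma_b=0$ at $h=0$. The diagonal entries of $K_i$ are at most one, and*

$$
(H_d)_{ac}=\alpha\langle z,u\rangle,\qquad(H_d)_{bc}=\alpha\langle v,u\rangle .
$$

*For $i\ge2$, both $H_i$ and $K_i$ have smallest eigenvalue at least $\alpha/3$.*

*Proof.* Standard Gaussians with correlation $t$ satisfy $\mathbb E\sigma(X)\sigma(X')=\kappa(t)$. Run the covariance recursion on the columns $g(x)$ for arbitrary inputs $x\neq0$, and write $\hat x=x/\|x\|$. By induction, the covariance between $(p,x)$ and $(p',x')$ is

$$
\|x\|\|x'\|\Big(\Gamma_i(p,p')+\mathbf 1_{p=p'}\big(\kappa_i(\langle\hat x,\hat x'\rangle)-\kappa_i(0)\big)\Big),
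$$

where $\Gamma_i$ does not depend on the inputs and $\Gamma_i(p,p)=\kappa_i(0)$. Averaging over $n'$ orthonormal inputs gives $\Gamma_i+(1-\kappa_i(0))I/n'\succeq0$ for every $n'$. Hence $\Gamma_i\succeq0$.

The Hermite expansion shows that $\kappa$ has nonnegative Taylor coefficients. Also $\kappa(1)=\kappa'(1)=1$ and $\kappa(t)\ge t$. Thus $\kappa_i(t)=\sum_j\alpha_{ij}t^j$, where $\alpha_{ij}\ge0$ and $\sum_j\alpha_{ij}=\sum_jj\alpha_{ij}=1$. The same-site term above is the inner product of the features

$$
\Phi(x)=\|x\|\bigoplus_{j\ge1}\sqrt{\alpha_{ij}}\;\hat x^{\otimes j}.
$$

The columns $b$ and $c$ are difference quotients or limits of difference quotients. The recursion commutes with these limits by dominated convergence. So the features of $a,b,c$ are $\Phi(z)$, the difference quotient of $\Phi$ at $z$ in direction $v$, and $\partial_u\Phi(e_1)$. Let $H_i$ be their Gram matrix.

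Their degree-one parts are $\sqrt{\alpha_{i1}}$ times $z,v,u$. The higher-degree part of $\partial_u\Phi(e_1)$ has squared norm $1-\alpha_{i1}$. Each of its tensors contains both $e_1$ and $u$, so it is orthogonal to all the other features. This proves (Sup.1) and the formulas for $H_d$. The variances of $a,c,r_l$ equal one, and that of $b$ is at most one because $\kappa_i(t)\ge t$.

For $i\ge2$ we have $\alpha\le\alpha_{i1}\le1/2$. Therefore

$$
t^\top H_it\ge\alpha\big(\|t_1z+t_2v+t_3u\|^2+t_3^2\big)\ge\alpha\|t\|^2/3 .
$$

Since $1-\kappa_i(0)\ge\alpha$, the same bound holds for $K_i$.

Finally, write $\kappa_i(0)=\cos\theta_i$, so that $\theta_1=\pi/2$. As in [10], these angles decay like $1/i$. Indeed,

$$
(\theta_i-\theta_{i+1})\sin\theta_i\ \ge\ \cos\theta_{i+1}-\cos\theta_i=\frac1\pi\int_0^{\theta_i}t\sin t\,dt\ \ge\ \frac{\theta_i^2\sin\theta_i}{3\pi}.
$$

Hence $\theta_i\le3\pi/(i+5)$, and $\alpha=\prod_{i<d}(1-\theta_i/\pi)\ge\prod_{i<d}\frac{i+2}{i+5}\ge d^{-3}$. □

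Call a covariance $\Sigma_i$ on $S_i(A)$ *admissible* if it ends a sequence of covariances $\Sigma_j$ on $S_j(A)$ with

$$
\Sigma_1=K_1,\qquad\|\Sigma_{j+1}-\mathcal L\Psi(\Sigma_j)\|_{\max}\le\delta .
$$

Admissibility is preserved when $A$ is replaced by a subset.

**Lemma Sup.4.** *An admissible covariance satisfies $\|\Sigma_i-K_i\|_{\max}=O(d^2\delta^{1/4})$. If it involves at most $BM$ sites, then $\|\Sigma_i-K_i\|\le\epsilon/10$.*

*Proof.* View covariances as Gram matrices. The *error* of a quantity is the difference between its values under $\Sigma_j$ and under $K_j$. Adjoin the column $a'=a+hb$, whose activation is $\sigma(a')$. Call $a,a',r_l$ *values*, and call $b,c$ *derivatives*.

Every activation has the form $y\int_0^1\sigma'(w_t)\,dt$, where the *gate* $w_t$ is a convex combination of values at the same site. Under $K_j$ all gates have norm at least one, because $\langle a,a'\rangle\ge1$. By induction on the layer, we may assume that all earlier errors are small. Then all norms are $O(1)$, and all gate norms are at least $1/2$.

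For jointly Gaussian centered $y,y',w,w'$, let $\theta$ be the angle between $w$ and $w'$, and let hats denote normalization. The identity for the matrix $Q$ in [10] reads

$$
\mathbb E\,\sigma'(w)\sigma'(w')\,yy'=\Big(1-\frac\theta\pi\Big)\langle y,y'\rangle+\frac{Z}{\pi\sin\theta}, \tag{Sup.2}
$$

where

$$
Z=\langle y,\hat w\rangle\langle y',\hat w'\rangle+\langle y,\hat w'\rangle\langle y',\hat w\rangle-\cos\theta\,\big(\langle y,\hat w\rangle\langle y',\hat w\rangle+\langle y,\hat w'\rangle\langle y',\hat w'\rangle\big).
$$

Here $|Z|\le\|y\|\|y'\|\sin^2\theta$, and the last term of (Sup.2) is zero when $\sin\theta=0$. We bound the errors in four stages. The map $\mathcal L$ does not increase any of them.

*Values.* The map $\Psi$ preserves variances of values, so their errors are $O(d\delta)$. A covariance of two values maps to $\|w\|\|w'\|\kappa(\cos\theta)$. This is $1$-Lipschitz in the covariance and $O(1)$-Lipschitz in the variances. Thus all value covariances have error at most $E_1=O(d^2\delta)$. For any two gates, $\theta$ and $\sin\theta$ then have error $O(\sqrt{E_1})$.

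*A derivative and its own gate.* The map $\Psi$ preserves $\langle c,r_1\rangle$, by symmetry. It preserves $\langle b,a+a'\rangle$ for the same reason when $h=0$, and because this equals $(\|a'\|^2-\|a\|^2)/h$ when $h>0$. Moreover,

$$\langle b,a'-a\rangle=h\|b\|^2=\|a'-a\|^2/h$$

has error $O(\min(h,E_1/h))$. Hence $\langle y,w_t\rangle$ has error $O(\sqrt{E_1})$.

*A derivative and any value.* When $y'=w'$, the last term of (Sup.2) is $\|w'\|\langle y,\hat w\rangle\sin\theta/\pi$. The coefficient of $\langle y,y'\rangle$ lies in $[0,1]$. So the error grows by $O(\sqrt{E_1})$ per layer, and is at most $E_2=O(d^2\sqrt\delta)$.

*Two derivatives.* Now $Z$ and $\sin^2\theta$ have error $O(E_2)$. Let $s\ge s'$ be the two sines being compared. If $s\le\sqrt{E_2}$, both values of $Z/\sin\theta$ are $O(\sqrt{E_2})$. Otherwise they differ by $O(E_2/s+s-s')=O(\sqrt{E_2})$. Summing over layers gives $O(d\sqrt{E_2})=O(d^2\delta^{1/4})$.

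For the operator norm, multiply by the dimension, which is at most $(n+3)BM$. □

### Sup.2.3 One Group at One Layer

Fix a type. A *state* of $A\in\mathcal P_i$ is an array $Y=(X,R)$ with one row per channel, listing the columns at the sites $S_i(A)$. The part $X$ contains $a,b,c$, and the part $R$ contains the reference columns.

To handle arbitrarily small $h$, we allow an adversary to alter some gates. Call a neuron *ambiguous* if $|a|\le\eta$, and let $\mathrm{amb}(Y)$ count these neurons. A *choice* $\xi$ acts at each ambiguous neuron. It either keeps the activation or replaces its $b$-coordinate by $\sqrt2(j/D)b$, for some $j\in\{0,\dots,D\}$. There are at most $Q^{\mathrm{amb}(Y)}$ choices, where $Q=D+2$. Choices affect only the column $b$.

Given $Y$ and $\xi$, the next layer on $S_{i+1}(A)$ has i.i.d. centered Gaussian rows. Denote their covariance by $\Sigma(Y,\xi)$. Call $Y$ *typical* if $\|R\|_{\max}\le e^P$ and $\Sigma(Y,\xi)$ is admissible for every $\xi$.

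**Lemma Sup.5.** *Let $Y$ be a random state of $A\in\mathcal P_i$.*

- *(a) If its rows are i.i.d. centered Gaussian with admissible covariance, then $Y$ is atypical with probability at most $\exp(-\delta^4C_i/P)$.*
- *(b) If its rows are independent Gaussian vectors with any means, and each $a$ has variance at least $\alpha/4$, then $\mathbb EQ^{\mathrm{amb}(Y)}\le2$.*

*Proof.* (a) Let $\Sigma$ be the row covariance. Products of activations have subexponential norm $O(1)$. By Bernstein's inequality, each entry of their empirical second moment is within $\delta/2$ of $\Psi(\Sigma)$, except with probability $2e^{-c_0\delta^2C_i}$.

At each site, the channel average of $b^2\mathbf 1_{|a|\le\eta}$ has mean $O(\sqrt\eta)$. It is at most a small constant times $\delta^2$, except with probability $2e^{-c_0\delta^4C_i}$. By Cauchy–Schwarz, no choice then changes an entry of the second moment by more than $\delta/2$.

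An entry of $R$ exceeds $e^P$ with probability at most $2\exp(-e^{2P}/4)$. A union bound completes the proof.

(b) A row contains an ambiguous neuron with probability $O(BM\eta/\sqrt\alpha)$. Thus

$$\mathbb EQ^{\mathrm{amb}(Y)}\le\big(1+O(Q^{BM}BM\eta/\sqrt\alpha)\big)^{C_i}\le2.\qquad\square$$

At the output, put $f_z=a-r_1$ and $f_v=b-\gamma_br_1$. For a leaf $A$, let $M_A=\max(|A|,M)$ and restrict all output vectors to $A$. Call $A$ *accurate* if, for both $x=z$ and $x=v$,

$$
\big|\langle f_x,c\rangle-\alpha|A|\langle x,u\rangle\big|\le\epsilon M_A,\qquad\|f_x-[f_x]_{\tau_0}\|\le\epsilon\sqrt{M_A}. \tag{Sup.3}
$$

**Lemma Sup.6.** *Fix a typical state of a leaf $A$ and a choice. Then $A$ is inaccurate with probability at most $e^{-3\lambda|A|}$.*

*Proof.* The linear forms $f_z,f_v,c$ annihilate $\gamma$. By (Sup.1), under $K_d$ they are independent across sites and have bounded variances. Distinct channels are independent as well.

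By Lemma Sup.4, their actual covariance on $A$ therefore has operator norm $O(1)$. At each pixel, $\mathbb Ef_xc$ is within $\epsilon/2$ of $\alpha\langle x,u\rangle$. The Hanson–Wright inequality gives the first condition, except with probability $2e^{-c_0\epsilon^2M_A}$.

The second quantity in (Sup.3) is the distance from $f_x$ to a cube. Its mean is $O(\sqrt{|A|}/\tau_0)\le\epsilon\sqrt{M_A}/2$. Gaussian concentration gives the same failure bound. Finally, $\lambda=\epsilon^2/P$ and $\epsilon^2M\ge P$. □

### Sup.2.4 Concentration Despite Weight Sharing

A *run* of a probe is an evaluation of the network with an arbitrary choice at each hidden layer. The choices may depend on all the weights. A pixel is *lost* in a run if it belongs to an inaccurate leaf.

**Proposition Sup.7.** *Let $\mathcal X$ be a deterministic set of probes, with at most $3D^2$ types and $\log|\mathcal X|\le kBMP^5$. With probability at least $1-e^{-P^2}$, every run of every probe in $\mathcal X$ loses at most $P^{-22}m$ pixels.*

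*Proof.* Fix a type. For a typical state $Y$ of $A\in\mathcal P_i$, define a function $U_A(Y)$ of $W_{>i}$ as follows.

- If $A$ is a leaf, let $U_A(Y)=|A|$ if some choice makes $A$ inaccurate. Otherwise let $U_A(Y)=0$.
- If $A$ is not a leaf, each choice determines states $Y_{A'}$ of its subgroups $A'\in\mathcal P_{i+1}$. Give the choice the score $|A|$ if one of these states is atypical, and the score $\sum_{A'}U_{A'}(Y_{A'})$ otherwise. Let $U_A(Y)$ be the largest score.

By induction, $U_A(Y)$ bounds the number of lost pixels of $A$ in any run in which $A$ has state $Y$.

Put $\varrho=1+1/d$ and $\lambda_i=\lambda\varrho^{i-1}\le3\lambda$. Let $F_A(Y)=e^{\lambda_iU_A(Y)}$ for typical $Y$, and let $F_A(Y)=0$ otherwise. Let $t_A$ be the number of nodes in the subtree rooted at $A$, and put $\varpi=2e^{-L/2}$.

**Claim.** There is an event $\mathcal E_A$, determined by $R$ and $W_{>i}$ alone, such that for every fixed $Y=(X,R)$,

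$$
\mathbb P(\mathcal E_A^c)\le(t_A-1)\varpi,\qquad
\mathbb E\big[F_A(Y)\mathbf 1_{\mathcal E_A}\big]\le Q^{\mathrm{amb}(Y)}e^{L(2t_A-1)}. \tag{Sup.4}
$$

Probability and expectation are over $W_{>i}$. The point is that $\mathcal E_A$ does not depend on $X$.

For a leaf, take the sure event. Lemma Sup.6 gives $\mathbb EF_A(Y)\le1+Q^{\mathrm{amb}(Y)}$, which suffices.

For any other group and any typical $Y$,

$$
F_A(Y)\le\sum_\xi\Big(e^{3\lambda|A|}\,\mathbf 1\{\text{some }Y_{A'}\text{ is atypical}\}+\prod_{A'}F_{A'}(Y_{A'})^{1/\varrho}\Big). \tag{Sup.5}
$$

Fix $\xi$. By Lemmas Sup.2(c) and Sup.5(a), the first term has expectation at most

$$|A|\exp\big(3\lambda|A|-\delta^4C_{i+1}/P\big)\le1.$$

It is therefore enough to construct $\mathcal E_A$, with the stated probability, on which the product has expectation at most $e^{2L(t_A-1)}$.

*Small groups.* If $|A|\le M$, there is one subgroup $A'$. Take $\mathcal E_A=\mathcal E_{A'}$. Since $F_{A'}$ is zero or at least one, we have $F_{A'}^{1/\varrho}\le F_{A'}$. The state $Y_{A'}$ is independent of $W_{>i+1}$. Induction and Lemma Sup.5(b) bound the expectation by $2e^{L(2t_{A'}-1)}\le e^{2L(t_A-1)}$.

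*Large groups.* Suppose $|A|>M$, and let $(X',R')$ be the array on $S_{i+1}(A)$. This set has at most $B$ sites and is the disjoint union of the sets $S_{i+1}(A')$. The array $R'$ is determined by $R$ and $W_{i+1}$.

Given $R'$, the rows of $X'$ are independent, with laws $\mathcal N(\beta R'_j,T)$. The regression matrix $\beta$ and the conditional covariance $T$ are determined by the admissible covariance $\Sigma(Y,\xi)$. We proceed in three steps.

**Step 1: the subgroups are almost independent.** Let $T_*$ be the corresponding conditional covariance under $K_{i+1}$. By (Sup.1), $T_*\succeq I\otimes H_{i+1}$.

For an upper bound, predict $(a,b,c)$ at each site by $(1,\gamma_b,0)\,n^{-1}\sum_lr_l$. This removes the term containing $\Gamma_{i+1}$. Hence

$$
T_*\preceq I\otimes\Big(H_{i+1}+\frac2nI\Big)\preceq\Big(1+\frac1{4d}\Big)I\otimes H_{i+1}.
$$

By Lemmas Sup.3 and Sup.4, $\Sigma(Y,\xi)$ lies between $(1\pm\frac1{10d})K_{i+1}$ in the semidefinite order. Schur complements are monotone and homogeneous, so the same holds for $T$ and $T_*$. It follows that $T\succeq(\alpha/4)I$, and that $T$ is at most $\varrho$ times its block-diagonal part with respect to the subgroups.

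Apply Lemma Sup.1 conditionally on $R'$ and $W_{>i+1}$. Writing $\mathbb E'$ for this conditional expectation, we obtain

$$
\mathbb E'\prod_{A'}F_{A'}(Y_{A'})^{1/\varrho}\le\prod_{A'}\big(\mathbb E'F_{A'}(Y_{A'})\big)^{1/\varrho}. \tag{Sup.6}
$$

**Step 2: one measure dominates all the conditional laws.** Consider pairs $(\bar\beta,\bar T)$ whose entries lie in $e^{-4P}\mathbb Z\cap[-e^P,e^P]$, with $\bar T$ symmetric and $\bar T\succeq(\alpha/4)I$. There are at most $\exp(O(nB^2P))\le e^{L/2}/2$ such pairs. Let $\mu_{R'}$ be the uniform mixture of the laws with independent rows $\mathcal N(\bar\beta R'_j,\bar T)$. It does not depend on $X$ or $\xi$.

The entries of $\beta$ and $T$ are at most $\mathrm{poly}(P)$. Round $\beta$ and $T+2e^{-2P}I$ to the grid. This gives a pair with

$$e^{-2P}I\preceq\bar T-T\preceq3e^{-2P}I.$$

Completing the square shows that the ratio of the densities of $\mathcal N(\beta R'_j,T)$ and $\mathcal N(\bar\beta R'_j,\bar T)$ is at most

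$$
\Big(\frac{\det\bar T}{\det T}\Big)^{1/2}\exp\Big(\tfrac12\big\|(\bar T-T)^{-1/2}(\beta-\bar\beta)R'_j\big\|^2\Big).
$$

If $\|R'\|_{\max}\le e^P$, this is at most $\exp(\mathrm{poly}(P)e^{-2P})$. There are at most $e^P$ rows, so the product of these ratios is at most two. Therefore

$$
\mathbb E'F_{A'}(Y_{A'})\le e^{L/2}I_{A'},\qquad I_{A'}:=\int F_{A'}\,d\mu_{R'}. \tag{Sup.7}
$$

If instead $\|R'\|_{\max}>e^P$, then some subgroup is atypical and the product in (Sup.5) vanishes.

**Step 3: the good event.** Let $\mathcal E_A$ be the event that, for every subgroup $A'$, the event $\mathcal E_{A'}$ holds and $I_{A'}\le e^{L(2t_{A'}-1/2)}$. It is determined by $R'$ and $W_{>i+1}$.

For every fixed $R'$, the event $\mathcal E_{A'}$ does not depend on the variable of integration in $I_{A'}$. Fubini's theorem, induction and Lemma Sup.5(b) give

$$\mathbb E[I_{A'}\mathbf 1_{\mathcal E_{A'}}]\le2e^{L(2t_{A'}-1)}.$$

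By Markov's inequality,

$$\mathbb P(\mathcal E_A^c)\le\sum_{A'}\big((t_{A'}-1)\varpi+\varpi\big)=(t_A-1)\varpi.$$

On $\mathcal E_A$, (Sup.6) and (Sup.7) bound the conditional expectation of the product by $\prod_{A'}e^{2Lt_{A'}}=e^{2L(t_A-1)}$. This proves the claim.

*The first layer.* For $A\in\mathcal P_1$, let $\bar U_A=U_A$ on typical states and $\bar U_A=|A|$ otherwise. For a fixed probe, the arrays $X_A$ are independent of each other and of $(R,W_{>1})$. Their laws depend only on the type.

By (Sup.4) and Lemma Sup.5,

$$\mathbb E[e^{\lambda\bar U_A}\mathbf 1_{\mathcal E_A}]\le1+2e^{L(2t_A-1)}.$$

Markov's inequality then gives

$$
\mathbb E\big[e^{\lambda\bar U_A}\,\big|\,R,W_{>1}\big]\le e^{2Lt_A},
$$

except on an event of probability $t_A\varpi$ that depends only on the type. Exclude these events for all roots and all types. Their total probability is at most $3D^2\,dN\varpi\le e^{-P^2}/2$.

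Conditional independence now gives, for each probe,

$$
\mathbb P\Big(\sum_{A\in\mathcal P_1}\bar U_A>P^{-22}m\ \Big|\ R,W_{>1}\Big)\le\exp\Big(\frac{4d^2Lm}M-P^{-33}m\Big)\le e^{-P^{-33}m/2}.
$$

Since $m\ge k\Delta$, a union bound over $\mathcal X$ finishes the proof. □

### Sup.2.5 The Back-Projection

**Lemma Sup.8.** *With probability at least $1-e^{-c_0P^2}$, on $\Omega'$,*

$$
\|J\|\le10\sqrt m,\qquad\|r_1\|_\infty\le P,\qquad\|J^\top r_1\|\le\epsilon m .
$$

*Proof.* Let $\mathcal D_i$ be the linear map from the preactivations of layer $i$ to $\Omega'$, with gates frozen at $\sigma'(r_1)$. Then $J=\mathcal D_1W_1$, where $W_1$ now denotes the original $k$ columns. The output $r_1$ equals $\mathcal D_1g^0$.

*A forward bound.* Let $\chi$ be a vector at layer $j$ that is determined by $g^0$ and the weights up to layer $j$. Suppose each site block of $\chi$ is zero or standard Gaussian. We claim that

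$$
\|\mathcal D_j\chi\|_\infty\le P\quad\text{with probability at least }1-e^{-c_0P^2}. \tag{Sup.8}
$$

This is immediate for $j=d$. For $j<d$, each gated block has squared norm at most $3C_j$, except with probability $e^{-c_0C_j}$.

At each later hidden site, the pairs formed by $r_1$ and the propagated vector are conditionally i.i.d. centered Gaussian across channels. By symmetry, gating does not increase the second moment. Bernstein's inequality shows that the largest mean square over sites grows by a factor of at most $1+1/d$ per layer, except with probability $Ne^{-c_0\Lambda/d^2}$. Each output is therefore conditionally Gaussian with variance at most $9$. This proves (Sup.8). Taking $\chi=g^0$ gives $\|r_1\|_\infty\le P$.

*A backward bound.* We show that

$$
\|\mathcal D_i\|\le(1+1/d)\|\mathcal D_{i+1}\|+1/d. \tag{Sup.9}
$$

By Lemma Sup.2(a), $\mathcal D_i$ is block diagonal over $\mathcal P_i$. So fix $A\in\mathcal P_i$ and a unit vector $x$ supported on $A$. With $w=\mathcal D_{i+1}^\top x$,

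$$
(\mathcal D_i^\top x)_q=C_i^{-1/2}\operatorname{diag}\big(\sigma'(r_1(q))\big)\sum_p\omega_{pq}W_{i+1,\,p-s_{i+1}q}^\top\,w_p .
$$

Let $\Pi$ be the projection onto the span of the vectors $\sigma(r_1(q))$, for $q\in S_i(A)$. Its rank is at most $BM$. The vector $w$ depends on the matrices $W_{i+1,t}$ only through $W_{i+1,t}\Pi$. Split the sum over $p$ into its components under $I-\Pi$ and $\Pi$.

Condition on everything except the matrices $W_{i+1,t}(I-\Pi)$. The first component has law $\mathcal N(0,V_q(I-\Pi))$, where

$$V_q=\sum_p\omega_{pq}^2\|w_p\|^2,\qquad\sum_qV_q=\|w\|^2.$$

Except with probability $e^{-c_0C_i/d^2}$ per site, at most $(1+\frac1{4d})C_i/2$ gates are open. On that event, Gaussian concentration bounds the contribution at $q$ by $(1+\frac1{2d})\sqrt{V_q}$, with the same failure probability.

A $\frac1{4d}$-net of unit vectors $x$ has at most $(12d)^{|A|}$ points. Lemma Sup.2(c) permits a union bound over this net. Thus the first component, as a linear map of $x$, has norm at most $(1+1/d)\|\mathcal D_{i+1}\|$.

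For the second component, take an orthonormal basis $(o_l)$ of the range of $\Pi$. Let $\chi$ equal $W_{i+1,t}o_l$ at site $p$ and zero elsewhere. By (Sup.8) and a union bound over all indices,

$$
|\langle o_l,W_{i+1,t}^\top w_p\rangle|=|\langle\mathcal D_{i+1}\chi,x\rangle|\le P\sqrt{|A|}
$$

for all unit $x$ supported on $A$. There are at most $(BM)^2$ pairs $(p,q)$. So the second component has norm at most $P(BM)^{5/2}\sqrt{2|A|/C_i}\le1/d$. This proves (Sup.9).

Since $\|\mathcal D_d\|=1$, we obtain $\|\mathcal D_1\|\le2e-1<5$. The matrix $W_1$ is independent of $\mathcal D_1$ and $r_1$, and $\mathcal D_1$ has rank at most $m$. The standard Gaussian norm bounds give

$$
\|J\|\le5\big(\sqrt m+\sqrt k+\sqrt m/2\big)\le10\sqrt m,\qquad\|J^\top r_1\|\le5P\sqrt m\,(\sqrt k+P)\le\epsilon m.\qquad\square
$$

### Sup.2.6 Finishing the Proof of Theorem 1

**From a net to all probes.** Put $h_0=\eta/D$. Discretize $h$ by the value $0$ together with a grid in $[h_0,1]$ of relative spacing $1/D$. This uses at most $D^2$ values. For each resulting type, take an $(\eta/D^2)$-net of its triples $(z,v,u)$. The union $\mathcal X$ of these nets satisfies the hypotheses of Proposition Sup.7.

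Work on the events of Proposition Sup.7 and Lemma Sup.8, and on the event that all weights have absolute value at most $e^P$. Together these have probability at least $1-e^{-P}$. Any composition of layers with gates in $[0,\sqrt2]$ then has norm at most $D_0=e^{3P^2}$ as a map between sup norms.

Take any probe, and mark its nearest net point with bars. Then $\|a-\bar a\|_\infty\le D_0/D$. There are two cases for $b$.

- If $h\ge h_0$, take $|\bar h/h-1|\le1/D$ and keep all activations. The Lipschitz bound gives $\|hb-\bar h\bar b\|_\infty=O(hD_0/D)$. Hence $\|b-\bar b\|_\infty=O(D_0/D)$.
- If $h<h_0$, take $\bar h=0$. At every neuron, $|a+thb-\bar a|\le\eta$ for all $t\in[0,1]$. So the true gate $\int_0^1\sigma'(a+thb)\,dt$ equals $\sigma'(\bar a)$ unless the neuron is ambiguous for the net probe. At ambiguous neurons, choose the grid gate nearest to the true one. Telescoping over layers gives $\|b-\bar b\|_\infty=O(dD_0^2/D)$.

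In both cases, $f_z$ and $f_v$ are within $\epsilon$, in sup norm, of their values in some run of a probe in $\mathcal X$.

**Estimates for one probe.** Sum (Sup.3) over the accurate leaves of that run, using $\sum_AM_A\le3dm$. Outside a set of at most $P^{-22}m$ pixels, this gives

$$
\|f_x-[f_x]_{\tau_0}\|=O(d\epsilon\sqrt m),\qquad x\in\{z,v\}.
$$

On the excluded set, $[f_x]_{\tau_0}$ has norm at most $\tau_0P^{-11}\sqrt m=\epsilon\sqrt m$. Since $\|J\|\le10\sqrt m$, Cauchy–Schwarz and (Sup.3) yield

$$
\big|\langle[f_x]_{\tau_0},Ju\rangle-\alpha m\langle x,u\rangle\big|=O(d\epsilon m).
$$

The vector $f_x$ does not depend on $u$. Every unit vector is a combination of three allowed directions $u$, with coefficients of absolute value at most one. Therefore

$$\|m^{-1}J^\top[f_x]_{\tau_0}-\alpha x\|=O(d\epsilon).$$

Now add back $r_1$ or $\gamma_br_1$, and use Lemma Sup.8 and $d\epsilon\le P^{-4}$. We conclude that for $(f,x)=(a,z)$ and for $(f,x)=(b,v)$ there is a vector $f^\circ$ with

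$$
\|f^\circ\|_\infty\le2\tau_0,\qquad\|m^{-1}J^\top f^\circ-\alpha x\|=O(P^{-4}),\qquad\|f-f^\circ\|_{\Omega'\setminus E}=O(P^{-4}\sqrt m), \tag{Sup.10}
$$

where $E$ is a set of at most $P^{-22}m$ pixels.

**All pairs of latent codes.** Let $x,x'\in\mathbb R^k$ and $\rho\ge\|x'-x\|$. Write $G$ for $G_{\Omega'}$.

Suppose first that $x,x'$ are nonzero and make an angle of at most $\pi/4$. Write $x=\|x\|z$ and $x'=t(z+hv)$, with $v\perp z$ and $h\in[0,1]$. By homogeneity,

$$
G(x')-G(x)=(t-\|x\|)\,a+th\,b,\qquad x'-x=(t-\|x\|)\,z+th\,v .
$$

Both coefficients have absolute value at most $\rho$.

Otherwise $\|x\|,\|x'\|\le\sqrt2\rho$. Then $G(x')-G(x)=\|x'\|G(\hat x')-\|x\|G(\hat x)$ is a combination of two columns of the form $a$, with any zero term omitted.

In either case, combining two instances of (Sup.10) gives a vector $f^\circ$ with

$$
\|f^\circ\|_\infty\le P^7\rho,\qquad\|m^{-1}J^\top f^\circ-\alpha(x'-x)\|=O(P^{-4}\rho).
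$$

Outside at most $2P^{-22}m$ pixels, it is within $O(P^{-4}\rho\sqrt m)$ of $G(x')-G(x)$ in Euclidean norm.

Let $\zeta$ be arbitrary, and let $o$ have at most $P^{-22}m$ nonzero entries. Clipping at $P^7\rho$ is $1$-Lipschitz and fixes $f^\circ$. On the at most $3P^{-22}m$ exceptional pixels, the clipped vector differs from $f^\circ$ by at most $2P^7\rho$ per entry. Hence

$$
\big\|[G(x')-G(x)+\zeta+o]_{P^7\rho}-f^\circ\big\|\le O(P^{-4}\rho\sqrt m)+\|\zeta\| .
$$

Apply $J^\top/(\alpha m)$ and use $\alpha^{-1}\le d^3\le P^3$. For large $P$,

$$
\Big\|\frac1{\alpha m}J^\top[G(x')-G(x)+\zeta+o]_{P^7\rho}-(x'-x)\Big\|\le\frac\rho2+\frac{10d^3\|\zeta\|}{\sqrt m}. \tag{Sup.11}
$$

For part 1, take $\zeta=o=0$ and $\rho=\|x'-x\|$. Clipping does not increase norms, so (Sup.11) gives

$$\frac\rho2\le\frac{10d^3}{\sqrt m}\,\|G(x')-G(x)\|.$$

For part 2, take $x'=z^\diamond$, $x=z_t$ and $\rho=\rho_t$. By (Sup.11), the bound $\|z_t-z^\diamond\|\le\rho_t$ implies $\|z_{t+1}-z^\diamond\|\le\rho_{t+1}$. It holds at $t=0$, and $\rho_t\le2^{-t}\rho_0+20d^3\zeta_0$. □
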